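\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Steering control of payoff-maximizing reactive players with arbitrarily long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a repeated game, a player with a fixed strategy can shape what a self-interested co-player learns. Chen and Fu showed that, in the donation game, certain unbending strategies guide a learner who reacts to the last move toward cooperation. Here we find fixed strategies that do so however many of their moves the learner remembers. For every undiscounted, error-free iterated Prisoner's Dilemma, we give an explicit three-parameter family of memory-one strategies with the following property. For every $n$, each stationary point of the learner's payoff over reactive-$n$ strategies yields mutual cooperation, and projected gradient ascent with small steps reaches mutual cooperation in finitely many steps from every initial strategy. The learner's loss is bounded by a multiple of its local regret, with a constant that does not depend on $n$. These results hold for a wider class of learners whose memory is a finite automaton reading the co-player's moves. For that class we also prove a necessary condition on nondegenerate memory-one strategies. As the fixed player revises its move more and more rarely, the necessary and the sufficient condition converge to the same explicit threshold.
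\end{abstract}

\section{Introduction}

Direct reciprocity explains how cooperation can persist among self-interested individuals who meet repeatedly~\cite{axelrod}. Its standard model is the iterated Prisoner's Dilemma (IPD). In each round two players cooperate (C) or defect (D). Mutual cooperation pays $R$ and mutual defection pays $P$, while a lone defector earns $T$ and leaves $S$ to the cooperator, with $T>R>P>S$. The donation game is the case $(R,S,T,P)=(b-c,-c,b,0)$ with $b>c>0$.

A memory-one strategy can exert considerable control in this game. Zero-determinant (ZD) strategies enforce a linear relation between the two payoffs~\cite{press,stewart}, and Akin's good strategies make mutual cooperation optimal for any co-player~\cite{akin}. A learner who only climbs the payoff gradient, however, need not find the optimum. Chen and Zinger proved that adapting memory-one players do find it against positively correlated ZD strategies when $2P<T+S<2R$~\cite{zinger}; see~\cite{miyagawa} for discounted games. Mirani and McAvoy exhibited suboptimal endpoints in other games and against other strategies~\cite{mirani}.

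The work closest to ours is that of Chen and Fu~\cite{chenfu}, who let a reactive player $(p_1,p_2)$ learn against the unbending strategies of~\cite{outlearn} in the donation game. Against their class A, they located the maximum of the payoff and found either convergence or bistability along $p_1$. Against their class D, they proved that the payoff is monotone. Their learner remembers a single move, as do the learners in the recent population model of Wolfe and Plotkin~\cite{wolfe}. Reactive-$n$ players remember $n$ moves of the co-player. Their partner strategies were studied in~\cite{glynatsi}, which concerns equilibria rather than learning paths.

Longer memory changes the problem. The payoff becomes a rational function of $2^n$ variables, and the learner, who does not record its own moves, observes the state of the game only partially. Such objectives can have several critical points~\cite{muller}, and having an optimal policy available does not rule out bad local optima~\cite{bhandari}. Indeed, Example~\ref{ex:A} below gives a class A strategy from the convergent region of~\cite{chenfu} that traps a reactive-$7$ learner.

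In the present work, we show that steering control is nevertheless possible at all memory lengths at once. In every undiscounted, error-free IPD, an explicit family of memory-one strategies leaves no stationary point other than mutual cooperation to any reactive learner in the sense of Definition~\ref{def:arch}, including every reactive-$n$ learner (Theorem~\ref{thm:main}). We then construct traps for nondegenerate strategies that violate a slightly weaker inequality (Theorem~\ref{thm:converse}). The two results determine the threshold exactly in the limit of rare revision (Corollary~\ref{cor:lazy}).

\section{Adaptive Learning Dynamics of Reactive Players with Finite Memory}

\paragraph{Strategies and steering}
We write $1$ for C and $0$ for D, and $x^+=\max\{x,0\}$. The fixed player Y uses a memory-one strategy $\bm q=[q_1,q_2,q_3,q_4]$. Here $q_2$ is its probability to cooperate after it cooperated and the learner X defected, and $q_3$ refers to the opposite outcome. Lasting mutual cooperation requires $q_1=1$. Throughout, we assume
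\begin{equation}
q_1=1,\qquad 0<q_2<1,\qquad 0<q_4<1,
\label{eq:standing}
\end{equation}
and set $\eps=1-q_2$ and $k=q_3-q_4$.

\begin{definition}[Reactive architectures]\label{def:arch}
A reactive architecture is a finite set $W$ of memory states, partitioned into $W_1$ and $W_0$, with an update rule $(w,y)\mapsto wy\in W_y$, such that the map $w\mapsto w1$ has exactly one cycle $Z$. A strategy is a vector $\bm p\in[0,1]^W$. In state $w$, player X cooperates with probability $p_w$ and defects with probability $r_w=1-p_w$. After seeing the move $y$ of Y, it passes to state $wy$.
\end{definition}

Reactive-$n$ strategies are the case $W=\{0,1\}^n$ with the shift update and $Z=\{1\cdots1\}$. The learner of~\cite{chenfu} has $n=1$.

The pair $(w,y)$, where $y$ is the move that Y makes in the current round, is a Markov chain. From $(w,y)$ it passes to $(wy,y')$, where
\begin{equation}
\Pr(y'=0)=\begin{cases}\eps r_w,&y=1,\\ 1-q_3+kr_w,&y=0.\end{cases}
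\label{eq:chain}
\end{equation}
We consider strategies for which this chain has a single recurrent class. They form a relatively open set, on which the stationary distribution $\pi$ and the average payoff $s_X$ are smooth. If $q_3>0$, this set is the whole cube. Indeed, Y then cooperates with positive probability after every outcome, so each $(w,1)$ with $w\in Z$ can be reached from everywhere.

Put $\pi(w)=\pi(w,1)+\pi(w,0)$, and call a state \emph{visited} if its stationary probability is positive. The \emph{local regret} of X is
\[
\delta(\bm p)=\max_{w\text{ visited}}\ \max_{x\in[0,1]}\ \frac{x-p_w}{\pi(w)}\,\frac{\partial s_X}{\partial p_w}.
\]
It is the largest first-order gain per visit from changing one component. A strategy is \emph{stationary} if $(x-p_w)\,\partial s_X/\partial p_w\le0$ for all $w$ and all $x\in[0,1]$. Every local maximum is stationary, and every stationary strategy has $\delta=0$.

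\begin{definition}[Universal steering]
The strategy $\bm q$ is \emph{universally steering} if, in every reactive architecture, every stationary strategy yields mutual cooperation, that is, the outcome CC has frequency one. A \emph{trap} is a local maximum of $s_X$ that does not yield mutual cooperation.
\end{definition}

\paragraph{Payoff structure -- two prices of defection}
Let $L=R-s_X$ be the loss of X. Let $\nu_{CC},\nu_{CD},\nu_{DC},\nu_{DD}$ be the outcome frequencies, with the move of X written first. When $q_3>q_4$, define
\begin{equation}
\rho_1=\frac{R-S}{q_3}-\frac{T-R}{\eps},\quad
\rho_0=\frac{R-S}{q_3}-\frac{P-S}{k}.
\label{eq:prices}
\end{equation}
The next identity is a form of Akin's lemma~\cite{akin}.

\begin{proposition}[Loss identity]\label{prop:loss}
If $q_3>q_4$, then
\begin{equation}
L=\eps\rho_1\nu_{DC}+k\rho_0\nu_{DD}.
\label{eq:loss}
\end{equation}
If moreover $\rho_1,\rho_0>0$, then $L\ge0$, with equality exactly under mutual cooperation.
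\end{proposition}
\begin{proof}
Player Y switches from C to D as often as from D to C, so
\begin{equation}
\eps\nu_{DC}=q_3\nu_{CD}+q_4\nu_{DD}.
\label{eq:flow}
\end{equation}
Use this to eliminate $\nu_{CD}$ from $L=(R-T)\nu_{DC}+(R-S)\nu_{CD}+(R-P)\nu_{DD}$. If $\nu_{DC}=\nu_{DD}=0$, then \eqref{eq:flow} gives $\nu_{CD}=0$.
\end{proof}

Thus $\rho_1$ is the price, per unit of probability, of provoking Y into defection, and $\rho_0$ is the price of keeping it there.

\paragraph{The payoff gradient}
Let $\ell$ be a per-round loss whose stationary mean is $L$ for every strategy. Its bias $H$ solves $H+L=\ell+\mathbf MH$, where $\mathbf M$ is the transition matrix, and is unique up to a constant. Differentiating this equation and averaging under $\pi$ gives the policy-gradient formula~\cite{sutton}
\begin{equation}
\frac{\partial s_X}{\partial r_w}=\sum_y\pi(w,y)\,g(w,y).
\label{eq:pg}
\end{equation}
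Here the \emph{gain} $g(w,y)$ is the amount by which playing D instead of C at $(w,y)$ lowers $\ell$ plus the expected bias of the next state.

When $q_3>q_4$, we take the loss in \eqref{eq:loss} unless stated otherwise. It equals $\eps\rho_1$ at DC, $k\rho_0$ at DD, and zero elsewhere. Put $\Delta(w)=H(w,1)-H(w,0)$ and
\begin{align*}
U(w)&=\begin{cases}H(w,1),&w\in W_1,\\ q_3H(w,1)+(1-q_3)H(w,0),&w\in W_0,\end{cases}\\
A(w)&=\begin{cases}\eps(\Delta(w)-\rho_1),&w\in W_1,\\ k(\Delta(w)-\rho_0),&w\in W_0.\end{cases}
\end{align*}
By \eqref{eq:chain}, we have $g(w,y)=A(wy)$, and the equation for the bias reads
\begin{equation}
H(w,y)=-L+U(wy)-r_wA(wy).
\label{eq:poisson}
\end{equation}
For visited $w$, let $\mu(w)=\pi(w,0)/\pi(w)$. Then $\partial s_X/\partial r_w=\pi(w)G(w)$, where
\[
G(w)=(1-\mu(w))A(w1)+\mu(w)A(w0).
\]
The definition of $\delta$ gives
\begin{equation}
-r_wG(w)\le\delta,\qquad (1-r_w)G(w)\le\delta.
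\label{eq:regret}
\end{equation}
By stationarity of $\pi$, the belief $\mu(w)$ is an average of the probabilities in \eqref{eq:chain}. Hence
\begin{equation}
\mu(w)\in\begin{cases}[0,\eps],&w\in W_1,\\ [1-q_3,\,1-q_4],&w\in W_0.\end{cases}
\label{eq:belief}
\end{equation}
These bounds do not depend on the size of the memory, and our argument rests on them.

\section{Steering Control Over Self-Interested Reactive Players}

For $q_3>q_4$, define
\begin{equation}
t=\frac{k}{q_3},\qquad V=(1-q_3)\rho_0,\qquad \beta=\frac{k\rho_0}{1-t}.
\label{eq:tVb}
\end{equation}

\subsection{Stationary Points of the Payoff}

\begin{theorem}[Steering at every memory length]\label{thm:main}
Suppose that $\bm q$ satisfies \eqref{eq:standing}, $q_3>q_4$, $\rho_1>0$, $\rho_0>0$, and
\begin{equation}
\rho_1+(1+\eps)\beta\le(q_2-t)V.
\label{eq:suff}
\end{equation}
Then, for every reactive architecture and every strategy $\bm p$,
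\begin{equation}
0\le R-s_X(\bm p)\le\max\Big\{\frac1{q_2},\frac{q_3}{q_4}\Big\}\,\delta(\bm p).
\label{eq:bound}
\end{equation}
In particular, $\bm q$ is universally steering.
\end{theorem}

For a fully observed decision process, a bound of this type follows by inspecting a maximizer of the bias, as in Odoni's bounds~\cite{odoni}. Here X may defect at a loss when Y cooperates, because the same action is profitable when Y defects. We start at a maximizer and show that such losses cannot accumulate.

\begin{proof}
The lower bound is Proposition~\ref{prop:loss}. Suppose that the upper bound fails, so that
\[
L>\delta q_3/q_4,\qquad L':=L-\delta/q_2>0.
\]
Condition \eqref{eq:suff} forces $q_3<1$ and $t<q_2$. By \eqref{eq:belief}, if $w$ is visited, then so are $(w,1)$ and $w1$. If $w\in W_0$ is visited, then so are $(w,0)$ and $w0$. Normalize $H$ so that the maximum of $H(w,1)$ over visited $w$ is zero.

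\emph{Step 1: $U\le0$ on the visited part of $W_0$.}
Let $w$ maximize $U$ there. Write $r=r_w$, $\mu=\mu(w)$ and $A_y=A(wy)$. We show that $U(w)\le(1-q_3)U(w)$, which proves the claim.

If $rA_0\ge0$, then \eqref{eq:poisson} gives $H(w,0)\le U(w0)\le U(w)$. Since $H(w,1)\le0$, we are done.

If $rA_0<0$, multiply $rG(w)\ge-\delta$ by $q_3/(1-\mu)$, which lies in $[1,q_3/q_4]$. The coefficient of $rA_0$ is then at least $1-q_3$, so
\[
q_3rA_1+(1-q_3)rA_0\ge-\delta q_3/q_4>-L.
\]
Averaging \eqref{eq:poisson} with weights $q_3$ and $1-q_3$ yields $U(w)\le q_3U(w1)+(1-q_3)U(w0)\le(1-q_3)U(w)$.

\emph{Step 2: $H(w,0)\le\beta$ for visited $(w,0)$.}
For $a\in W_0$ we have $U(a)-H(a,0)=q_3\Delta(a)$, and so
\begin{equation}
-A(a)=k\rho_0+t\,[H(a,0)-U(a)].
\label{eq:Aform}
\end{equation}
Substituting in \eqref{eq:poisson} and using Step 1, we get
\begin{align*}
H(w,0)={}&-L+(1-r_wt)U(w0)\\
&+r_w[k\rho_0+tH(w0,0)]\\
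\le{}&r_w[k\rho_0+tH(w0,0)].
\end{align*}
If the maximum $m$ of $H(w,0)$ over visited $(w,0)$ is positive, then $m\le k\rho_0+tm$, that is, $m\le\beta$. Since $k\rho_0+t\beta=\beta$, equation \eqref{eq:Aform} now gives
\begin{equation}
-A(a)\le\beta-tU(a)\quad\text{for visited }a\in W_0.
\label{eq:Abound}
\end{equation}

\emph{Step 3: two bounds on the gain when Y defects.}
Let $(w,0)$ be visited. Put $r=r_w$, $B=A(w0)$ and $v=-H(w,0)$, so that $v=L-U(w0)+rB$. We claim that
\begin{align}
rB&\le(v-V)^+,\label{eq:side1}\\
-(1-r)B&\le\beta+tV+t(v-V)^+.\label{eq:side2}
\end{align}
Only $B>0$ matters in \eqref{eq:side1}. In that case $\Delta(w0)>\rho_0$, so $U(w0)=H(w0,1)-(1-q_3)\Delta(w0)\le-V$ and $v\ge V+rB$. Only $B<0$ matters in \eqref{eq:side2}. In that case \eqref{eq:Abound} gives $-B\le\beta+t(v-rB)$, so $-(1-r)B\le-(1-rt)B\le\beta+tv$.

\emph{Step 4: a run of cooperation by Y.}
Choose a visited $w_0$ with $H(w_0,1)=0$, and put $w_{j+1}=w_j1$. All these states are visited. Write
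\[
u_j=-H(w_j,1)\ge0,\qquad v_j=-H(w_j,0),
\]
and let $r_j=r_{w_j}$, $a_j=A(w_{j+1})$ and $\lambda=\eps/q_2$. Equation \eqref{eq:poisson} and the definition of $A$ give
\begin{equation}
\begin{aligned}
u_{j+1}&=u_j-L-r_ja_j,\\
v_{j+1}&=u_{j+1}+\rho_1+a_j/\eps.
\end{aligned}
\label{eq:rec}
\end{equation}
As $1+\lambda=1/q_2$ and $1/\eps\ge r_j$, it follows that
\begin{gather}
u_{j+1}+\lambda v_{j+1}=\frac{u_j-L+(1-r_j)a_j}{q_2}+\lambda\rho_1,\label{eq:comb}\\
v_{j+1}\le u_j+\rho_1\quad\text{if }a_j\le0.\label{eq:reset}
\end{gather}
Set $u^*=\lambda(\rho_1+\beta)$. Dividing by $q_2$ turns \eqref{eq:suff} into
\begin{equation}
u^*+\rho_1+(\beta+tV)/q_2\le V.
\label{eq:suff2}
\end{equation}
Consider the nonnegative quantities
\[
\Phi_j=u_j+\lambda(v_j-V)^+.
\]

We first show that $\Phi_1\le u^*$. Since $u_0=0\le u_1$, equation \eqref{eq:rec} forces $r_0>0$ and $a_0<0$. Thus $(w_1,0)$ is visited, and $v_1\ge-\beta$ by Step 2. Now \eqref{eq:comb} gives $u_1\le\lambda(\rho_1+\beta)$, and \eqref{eq:reset} gives $v_1\le\rho_1\le V$.

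Next we show that if $j\ge1$ and $\Phi_j\le u^*$, then
\begin{equation}
\Phi_{j+1}\le\Phi_j-L'.
\label{eq:drop}
\end{equation}
Put $\mu=\mu(w_j)$ and $e=(v_j-V)^+$. Since $w_j\in W_1$, we have $1/(1-\mu)\le1/q_2$ and $\mu/(1-\mu)\le\lambda$. Combining \eqref{eq:regret} with \eqref{eq:side1} and \eqref{eq:side2} yields
\begin{align}
-r_ja_j&\le\delta/q_2+\lambda e,\label{eq:waste}\\
(1-r_j)a_j&\le\delta/q_2+\lambda(\beta+tV+te).\label{eq:missed}
\end{align}
If $\mu=0$, Step 3 is not needed and both bounds follow from \eqref{eq:regret} alone.

If $a_j\le0$, then $v_{j+1}\le u^*+\rho_1\le V$ by \eqref{eq:reset} and \eqref{eq:suff2}. Hence $\Phi_{j+1}=u_{j+1}\le\Phi_j-L'$ by \eqref{eq:waste}.

If $a_j>0$, then $u_{j+1}\le u_j-L\le\Phi_j-L'$. Moreover, \eqref{eq:comb} and \eqref{eq:missed} give
\begin{align*}
u_{j+1}+\lambda(v_{j+1}-V)\le{}& u_j+\lambda\frac{t}{q_2}e-\frac{L'}{q_2}\\
&+\lambda\Big[u_j+\rho_1+\frac{\beta+tV}{q_2}-V\Big].
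\end{align*}
The bracket is nonpositive by \eqref{eq:suff2}, and $t<q_2<1$. So the right-hand side is also at most $\Phi_j-L'$. This proves \eqref{eq:drop}.

By induction $\Phi_j\to-\infty$, a contradiction. Thus \eqref{eq:bound} holds. At a stationary strategy it gives $L=0$, which means mutual cooperation by Proposition~\ref{prop:loss}.
\end{proof}

\begin{example}
For $(R,S,T,P)=(3,0,5,1)$, take $\bm q=[1,\,0.93,\,0.1,\,0.05]$. Then $\rho_1=10/7$, $\rho_0=10$, $t=1/2$, $V=9$ and $\beta=1$, and \eqref{eq:suff} reads $10/7+1.07\le3.87$. In the donation game with $b=3$ and $c=1$, the strategy $[1,\,0.964,\,0.1,\,0.05]$ gives $20/9+1.036\le4.176$. In both cases $R-s_X\le2\delta$ at every memory length. Corollary~\ref{cor:lazy} provides such strategies in every game.
\end{example}

\subsection{Convergence of the Learning Dynamics}

\begin{corollary}[Cooperation in finitely many steps]\label{cor:conv}
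Let $\bm q$ be as in Theorem~\ref{thm:main}. Fix a reactive architecture, and let $\Lambda>0$ be a Lipschitz constant of $\nabla s_X$ on the cube. At each step, let X replace every $p_w$ by the point of $[0,1]$ nearest to $p_w+\omega_w\,\partial s_X/\partial p_w$, with fixed rates $0<\omega_w\le1/\Lambda$. From every initial strategy, after finitely many steps $p_w=1$ for all $w\in Z$, and both players earn $R$ from then on.
\end{corollary}
\begin{proof}
A step $\bm d$ satisfies $d_w\,\partial s_X/\partial p_w\ge\Lambda d_w^2$ for each $w$, so it raises $s_X$ by at least $\Lambda|\bm d|^2/2$. Hence $\bm d\to0$. Every limit point is therefore a fixed point of the update, so it is stationary and has $L=0$.

By compactness, there is $\kappa>0$ with $\pi(w,1)\ge\kappa$ for all $w\in Z$ and all $\bm p$. Then \eqref{eq:loss} gives $L\ge\kappa\eps\rho_1\sum_{w\in Z}r_w$. On the face where $r_w=0$ for all $w\in Z$, the recurrent class is $Z\times\{1\}$ and $L=0$. It follows that the iterates approach this face, and that $\partial s_X/\partial p_w\ge\kappa\eps\rho_1$ on it for $w\in Z$. These derivatives remain above $\kappa\eps\rho_1/2$ near the face. The corresponding components therefore reach $1$ in finitely many steps and stay there.
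\end{proof}

The same strategies also work against the memory-one learners of~\cite{zinger,mirani}, who record their own last move.

\begin{proposition}[Memory-one learners]
Let $\bm q$ be as in Theorem~\ref{thm:main}. Let X use a memory-one strategy $[p_1,p_2,p_3,p_4]$ for which the chain of outcomes has a single recurrent class. If this strategy is stationary, it yields mutual cooperation.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:loss} still applies, so suppose that $L>0$. If CC is recurrent, then $p_1<1$. A stay in CC lasts $1/(1-p_1)$ rounds on average and always ends in DC. Thus $L=\alpha_1/(\alpha_2+1/(1-p_1))$, where $\alpha_1,\alpha_2>0$ do not depend on $p_1$. Hence $\partial s_X/\partial p_1>0$, and the strategy is not stationary.

If CC is not recurrent, then X never cooperates after a recurrent outcome. So the recurrent class is $\{DC,DD\}$ and $p_3=p_4=0$. Put $\theta=(\eps\rho_1-k\rho_0)/(\eps+q_4)$, and note that $\theta<\rho_1<\rho_0$ by \eqref{eq:suff}. By \eqref{eq:loss} and \eqref{eq:flow}, every strategy has loss
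\[
\eps(\rho_1-\theta)(1-\nu_{CC})-k(\rho_0-\theta)\nu_{CD}.
\]
Since $\nu_{CC}+\nu_{CD}\ge p_4\nu_{DD}$ and $\nu_{DD}>0$, we get $\partial s_X/\partial p_4>0$. Again the strategy is not stationary.
\end{proof}

\section{The Limits of Steering Control}

\subsection{Local Maxima of the Payoff}

We use the following criterion.

\begin{proposition}[Criterion for a local maximum]\label{prop:local}
Let $\bm p$ be deterministic, with a single recurrent class. Suppose that, at every visited $w$, the derivative $\partial s_X/\partial r_w$ is positive if $r_w=1$ and negative if $r_w=0$. Then $\bm p$ is a local maximum.
\end{proposition}
\begin{proof}
These signs persist near $\bm p$. Given a nearby strategy, resetting the components visited under $\bm p$ to their values at $\bm p$ therefore cannot lower the payoff. After the reset, the recurrent class and its transitions are those of $\bm p$, so the payoff is $s_X(\bm p)$.
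\end{proof}

\begin{theorem}[Necessary condition]\label{thm:converse}
Suppose that $\bm q$ satisfies \eqref{eq:standing}. Some reactive architecture has a trap unless $q_3>q_4$, $\rho_1>0$, $\rho_0>0$, and
\begin{equation}
q_2\rho_1+k\rho_0\le(q_2-t)V.
\label{eq:nec}
\end{equation}
\end{theorem}
\begin{proof}
Put $\Gamma=q_4(R-S)-q_3(R-P)$. Then $\Gamma\le0$ if and only if $q_3>q_4$ and $\rho_0\ge0$. If $\rho_0=0$ and $\rho_1>0$, then \eqref{eq:nec} fails. The following three cases are therefore exhaustive.

\medskip
\noindent\emph{Case 1: $\Gamma>0$.}
Let $W=\{0,\dots,n\}$, with $w0=0$ and $w1=\min\{w+1,n\}$, and consider the face $r_n=1$. The chain has a single recurrent class on this face even if $q_3=0$, because $(0,0)$ is then reachable from everywhere.

Take $r_0=1/2$ and $r_1=\dots=r_{n-1}=0$. Runs of cooperation by Y then have mean length at least $n/2$, and runs of defection have mean length at most $1+2/q_4$. So the loss is at most $O(1/n)$. The same upper bound holds at a maximizer $\bm p$ of $s_X$ on the face. Let $L$ be its loss.

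If $L<0$ and $k>0$, then $s_X$ is continuous on the cube and its global maximum exceeds $R$. Any global maximizer is a trap. Otherwise, for large $n$,
\[
L<R-P,\qquad \Gamma+kL>L^+/\eps.
\]
Apply \eqref{eq:pg} with $\ell$ equal to $R$ minus the payoff of X. The bias equation at $(n,1)$ gives
\[
g(n,1)=T-R+\eps[H(n,1)-H(n,0)]=-L.
\]
With $\gamma=q_4+kp_0\in[0,1]$, the equation at $(0,0)$ gives
\[
\gamma[H(0,0)-H(0,1)]=R-P+p_0(P-S)-L>0.
\]
Hence $\gamma>0$, the state $(n,1)$ is reachable from everywhere, and
\[
g(n,0)=P-S+k[H(0,1)-H(0,0)]=\frac{\Gamma+kL}{\gamma}.
\]
Since $\pi(n,0)\ge\eps\pi(n,1)>0$, we obtain $\partial s_X/\partial r_n>0$. So $\bm p$ is a local maximum on the whole cube. It is a trap because X defects in the visited state $n$.

\medskip
\noindent\emph{Case 2: $\Gamma\le0$ and $\rho_1\le0$.}
Take three states $z,d,e$, with $w0=z$ for all $w$, $z1=e1=d$ and $d1=e$. Let X defect only at $d$. Then $\nu_{DD}=0<\nu_{DC}$, so $s_X\ge R$ by \eqref{eq:loss}. Hence some global maximizer does not yield mutual cooperation.

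\medskip
\noindent\emph{Case 3: $\Gamma\le0$, $\rho_1>0$, and \eqref{eq:nec} fails.}
Let
\[
F(x)=\rho_1+(tx+k\rho_0)/q_2.
\]
The affine function $F(x)-x$ is positive at $\rho_1$. It is also positive at $V$, because \eqref{eq:nec} fails. We can therefore choose $J\ge1$ and $\rho_1<\Delta_1<\dots<\Delta_J$ with
\begin{equation}
\Delta_1<F(\rho_1),\quad \Delta_{i+1}<F(\Delta_i),\quad \Delta_J>V.
\label{eq:climb}
\end{equation}
Fix an integer $Q\ge2\eps\Delta_J/\rho_1$. We will then choose, in this order, a large integer $K$, a small $\eta>0$, and a large $N$. Put
\[
M=(J+1)K,\quad \sigma=(M+1)\eta,\quad \Delta_0=\rho_1+\eta/\eps.
\]
We take $\eta$ small enough that $\sigma<\eps\rho_1/2$.

We build an architecture together with a deterministic strategy, and assign a nominal bias to its states. The nominal bias solves \eqref{eq:poisson} with $L=0$, except across the links defined below. At the end we show that it is the limit of the true bias as $N\to\infty$.

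\emph{Building blocks.}
An \emph{entry} is a state $w\in W_1$ that is entered only after X has cooperated. It has $\mu(w)=0$, and its \emph{value} is $H(w,1)$.
\begin{itemize}
\item \emph{Links.} A cooperating state $w$ with $H(w,1)=h$ may be linked to an entry of value $h+x$, where $x\ge0$. This means that the $1$-transitions from $w$ pass through $\lfloor Nx\rfloor$ new cooperating \emph{pause states} and then reach that entry.

\item \emph{Exits.} An exit with values $(h_1,h_0)$ consists of two cooperating states $a,a'\in W_0$ with $a0=a'0=a'$. Both are linked to one entry of value at least $\max\{h_1,h_0\}$. We set $H(a,1)=h_1$ and $H(a,0)=H(a',1)=H(a',0)=h_0$. The exit is entered at $a$, and
\begin{gather*}
U(a)=q_3h_1+(1-q_3)h_0,\\
A(a)=k(h_1-h_0-\rho_0),\qquad A(a')=-k\rho_0.
\end{gather*}

\item \emph{Tests.} A test of value $h$ consists of a defecting entry $d$ and a cooperating state $e=d1$. We set $H(d,1)=h$, $H(e,1)=h+\eta$ and $H(e,0)=h+\eta-\rho_1-\eta/\eps$, so that $A(e)=\eta$. The state $e$ is linked to an entry of value at least $h+\eta$ (the test \emph{passes}). The state $e0$ is an exit with both values $H(e,0)$, leading to an entry of value at least $h-\rho_1$ (the test \emph{fails}). A test fails with probability $\eps$.
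\end{itemize}

\emph{Assembly.}
Take tests $\mathcal T_1,\dots,\mathcal T_M$, where $\mathcal T_m$ has value $(m-1)\eta$. Take defecting entries $f_0,\dots,f_J$, and states $g_0,\dots,g_J,z\in W_1$ of which only $g_J$ defects. Put $f_i1=g_i$, $g_i1=g_{i+1}$ for $i<J$, and $g_J1=z$, and link $z$ to $\mathcal T_1$. Assign
\begin{gather*}
H(f_i,1)=\sigma-\eps(\Delta_i-\rho_1),\\
H(g_i,1)=\sigma,\qquad H(g_i,0)=\sigma-\Delta_i,\\
H(z,1)=0,\qquad H(z,0)=\sigma/\eps-\rho_1.
\end{gather*}
Thus $A(g_i)=\eps(\Delta_i-\rho_1)>0$ and $A(z)=-\sigma$. The $0$-transitions from these states go to exits leading to $\mathcal T_1$, with the following values:
\begin{align*}
g_i\ (i<J):&\quad \big((\sigma-\Delta_i)/q_3,\ 0\big),\\
g_J:&\quad \big(0,\ (\sigma-\Delta_J-k\rho_0)/(1-q_4)\big),\\
z:&\quad \big(H(z,0),\ H(z,0)\big).
\end{align*}
For every entry and every pause state $w$, let $w0$ be an exit with values $(0,0)$ leading to $\mathcal T_1$, and set $H(w,0)=r_wk\rho_0$.

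Each $\mathcal T_m$ passes to the next test, and $\mathcal T_M$ passes to $f_0$, whose value is $M\eta$. Each $\mathcal T_m$ fails to $\mathcal T_1$, except when $m=m_i:=(J+1-i)K$ for some $1\le i\le J$. In that case it fails to the first of $Q$ new tests, with values $-\rho_1/2,-2\rho_1/2,\dots,-Q\rho_1/2$. Each of these passes to $\mathcal T_1$ and fails to the next, and the last fails to $f_i$.

All requirements on the values hold, because $\sigma<\eps\rho_1/2$ and $H(f_i,1)\ge-\eps\Delta_J\ge-Q\rho_1/2$. Substitution confirms \eqref{eq:poisson} with $L=0$ away from the links. All paths of $1$-transitions lead to $\mathcal T_1$, so this is a reactive architecture.

\emph{Beliefs.}
Between two visits to $\mathcal T_1$, the state $f_0$ is reached with probability $x_0=q_2^M$. For $i\ge1$, the state $f_i$ is reached with probability $x_i=q_2^{m_i-1}\eps^{Q+1}$. Hence $x_{i-1}/x_i\to0$ as $K\to\infty$. The state $g_i$ is entered from the defecting state $f_i$ with probability $x_i$, and from $g_{i-1}$ with probability at most $x_0+\dots+x_{i-1}$. Therefore $\mu(g_i)\to\eps$ as $K\to\infty$. These beliefs do not depend on $\eta$ or $N$.

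\emph{Signs.}
Every entry and pause state has $H(w,1)\le\sigma$ and $H(w,0)\ge0$, and so $A(w)\le\eps(\sigma-\rho_1)<0$. If $w$ cooperates and is not one of the $g_i$, then $w1$ is such a state and $A(w0)=-k\rho_0\le0$. By \eqref{eq:belief}, $G(w)<0$ whenever $w$ is visited. A defecting entry has $G(w)=A(w1)>0$.

It remains to treat the $g_i$. With $\mu=\mu(g_i)$ and $i<J$,
\[
G(g_i)=(1-\mu)\eps(\Delta_{i+1}-\rho_1)+\mu[t(\sigma-\Delta_i)-k\rho_0].
\]
At $\mu=\eps$ and $\eta=0$ this equals $\eps q_2[\Delta_{i+1}-F(\Delta_i)]$, which is negative by \eqref{eq:climb}. With $\mu=\mu(g_J)$,
\[
G(g_J)=-(1-\mu)\sigma+\mu\,\frac{k(\Delta_J-\sigma-V)}{1-q_4},
\]
which is positive at $\mu=\eps$ and $\eta=0$. Choosing $K$ large and then $\eta$ small gives all the strict signs required by Proposition~\ref{prop:local}, for the nominal bias.

\emph{The true bias.}
Observe the chain only outside the pause states. Its transition matrix $\mathbf M_0$ and stationary distribution $\xi$ do not depend on $N$. For each state of this chain, let $x$ be the size of the link that follows it, with $x=0$ if there is none. The nominal bias $H^\infty$ and the true bias $H$ satisfy
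\begin{align*}
H^\infty&=\ell-x+\mathbf M_0H^\infty,\\
H&=\ell-L(1+\lfloor Nx\rfloor)+\mathbf M_0H.
\end{align*}
Averaging under $\xi$ gives $\xi\cdot x=\xi\cdot\ell>0$, and then $NL\to1$. Since $\mathbf M_0$ has a single recurrent class, $H\to H^\infty$ after normalization. Along a link, $H(w,1)$ lies between its values at the two ends, while $H(w,0)\to0$ uniformly. So the strict signs hold for the true bias when $N$ is large. By Proposition~\ref{prop:local}, the strategy is a local maximum. It is a trap because X defects in $\mathcal T_1$.
\end{proof}

The states $g_i$ merge histories in which X acted differently, so that X cannot tell which one occurred. This use of forgetting is related to the decision problems with imperfect recall of Piccione and Rubinstein~\cite{piccione}.

\subsection{The Threshold under Rare Revision}

Let Y consult $\bm q$ with probability $\tau$ and otherwise repeat its last move. The resulting strategy is
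\[
\bm q^\tau=[1,\ 1-\tau\eps,\ \tau q_3,\ \tau q_4].
\]

\begin{corollary}[Sharp threshold]\label{cor:lazy}
Suppose that $\bm q$ satisfies \eqref{eq:standing}.
\begin{enumerate}[(i)]
\item If $q_3>q_4$ and $0<q_3\rho_1<q_4\rho_0$, then $\bm q^\tau$ satisfies the hypotheses of Theorem~\ref{thm:main} for all small $\tau>0$.
\item If $q_3\le q_4$, or $\rho_1\le0$, or $q_3\rho_1>q_4\rho_0$, then $\bm q^\tau$ admits a trap for all small $\tau>0$.
\end{enumerate}
In every game with $T>R>P>S$, the hypotheses of Theorem~\ref{thm:main} hold on a nonempty open set of triples $(q_2,q_3,q_4)$.
\end{corollary}
\begin{proof}
Passing to $\bm q^\tau$ preserves the sign of $k$. When $k>0$, it divides $\rho_1$ and $\rho_0$ by $\tau$ and leaves $t$, $k\rho_0$ and $\beta$ unchanged. After multiplication by $\tau$, both \eqref{eq:suff} and \eqref{eq:nec} tend to $\rho_1\le(1-t)\rho_0$. Since $1-t=q_4/q_3$, statements (i) and (ii) follow.

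For the last claim, fix $0<q_3<\min\{1,(R-S)/(T-R)\}$. Take $q_4>0$ small enough that $\rho_0>0$, and take $\eps$ slightly above $q_3(T-R)/(R-S)$. Then (i) applies. For small $\tau$ all the hypotheses of Theorem~\ref{thm:main} hold with strict inequalities, so they also hold nearby.
\end{proof}

\begin{example}
For $(R,S,T,P)=(3,0,5,1)$, the generous ZD strategy with slope $\chi>1$ and normalization factor $\phi$ is
\[
[1,\ 1-\phi(2\chi+3),\ \phi(3\chi+2),\ 2\phi(\chi-1)].
\]
Here $q_3\rho_1=5/(2\chi+3)$ and $q_4\rho_0=20(\chi-1)/[(3\chi+2)(\chi+4)]$. For small $\phi$, the strategy is therefore universally steering if $\chi>1+\sqrt5$, and it admits a trap if $\chi<1+\sqrt5$.
\end{example}

\subsection{Unbending Strategies Against Longer Memory}

Theorem~\ref{thm:converse} applies to the strategies of~\cite{chenfu} in the donation game. Class A strategies have the form $[1,q_2,0,q_4]$, so $q_3<q_4$. The generous members of class D have $k=\eps$, so $\rho_0=\rho_1$ and \eqref{eq:nec} fails. Neither kind is universally steering. For class A, a short window of memory can already produce a trap.

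\begin{example}[A reactive-$7$ trap]\label{ex:A}
Let $b=3$, $c=1$ and $\bm q=[1,4/5,0,1/6]$. This is a class A strategy with $q_4<h_a(q_2)=7/40$, so it lies in the convergent region of~\cite{chenfu}. For a window of seven moves, let $j$ be the length of its final run of C's. Let X defect exactly when $j=0$ or $j=7$. The state $(1\cdots1,1)$ is reachable from everywhere.

With $\ell$ equal to $R$ minus the payoff, the bias equations are solved by $L=0.475$ and
\begin{gather*}
H(0,0)=H(7,0)=0,\qquad H(0,1)=-9.15,\\
H(j,0)=2.525\quad(1\le j\le6),\\
H(j,1)=-7.375-0.475\,(7-j)\quad(1\le j\le7).
\end{gather*}
The gain $g(j,0)$ equals $2.525$ for all $j$. The gains $g(j,1)$ are all negative, with $g(0,1)=-1.55$, $g(1,1)=-1.455$ and $g(7,1)=-0.475$. At a visited window, $\mu\ge5/6$ if $j=0$, $\mu=1/5$ if $j=1$, $\mu=0$ if $2\le j\le6$, and $\mu=1/6$ if $j=7$. By \eqref{eq:pg}, the derivative in $r_w$ is positive for $j=0,7$ and negative otherwise. Proposition~\ref{prop:local} gives a trap with payoff $1.525$, although mutual cooperation pays $2$.
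\end{example}

\section{Discussion \& Conclusion}

We have shown that one round of memory suffices to steer reactive learners with arbitrarily long finite memory to mutual cooperation, in every undiscounted and error-free IPD. This takes the steering control of~\cite{chenfu} from the donation game to all such games, and from a two-dimensional strategy space to spaces of every dimension. The fixed player does not need to know the learner's memory length, and the constant in \eqref{eq:bound} does not depend on it.

The two prices explain which strategies succeed. When both are positive, mutual cooperation is optimal, but a learner can still settle into a routine in which it provokes the co-player and then prolongs the conflict. Such routines disappear when prolonging a conflict is sufficiently more expensive than starting one. Under rare revision, the critical ratio $\rho_0/\rho_1$ is $q_3/q_4$.

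Some questions remain open. Away from that limit, a gap separates \eqref{eq:suff} from \eqref{eq:nec}. The traps of Theorem~\ref{thm:converse} use general reactive architectures, so the threshold for reactive-$n$ learners alone may be more permissive. Corollary~\ref{cor:conv} gives no bound on the number of learning steps that is uniform in the memory size. Finally, we have not treated implementation errors, discounting, or learners who record more than one of their own past moves.

\end{document}
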